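# Sharp Regularization Thresholds for Mesh Independence of the Norm Constrained Gauss–Newton Method in One Dimensional Coefficient Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 1990 report of Heinkenschloss proves mesh independence of the norm constrained Gauss–Newton method under a small residual condition. Its model problem is the identification of a diffusion coefficient in a two point boundary value problem. We show that this condition fails, by a factor of at least two, at every stationary point of the model problem where the pointwise lower bound is inactive.

We then determine what holds instead for $L^2$ observations. Let $\delta$ be a small bound for noise and residual, and let $\lambda$ be the sum of the Tikhonov weight and the Lagrange multiplier. Then $\lambda\ge C\delta^p$ implies uniqueness of the solution and mesh independence. One can always take $p=2$. For Lipschitz sources one can take $p=3$ if the critical points of the state are interior and nondegenerate, and $p=4$ if in addition there is only one.

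The exponents $4$, $3$, $2$ are optimal for one critical point, several critical points and an interval of critical points, respectively. We prove this for every symmetric problem whose least norm coefficient is strictly feasible. With one critical point, mesh independence can fail at $\lambda\ge c\delta^4$ even at a nondegenerate local minimizer.

## 1 Introduction

We study the Gauss–Newton method for the problem

$$\min_{q\in Q}\ j(q):=\|u(q)-z\|^2+\alpha^2\|q\|_1^2,\qquad Q=\{q\in H^1:\ \|q\|_1\le R,\ q\ge\gamma\}. \tag{1.1}$$

Here $\gamma>0$, $\alpha\ge0$, $z\in L^2$, and $u(q)\in H_0^1$ solves $-(qu')'=f$ on $(0,1)$ with $0\ne f\in L^\infty$. Norms and scalar products without index are those of $L^2$. The index $1$ refers to $H^1$. We write $J(q):H^1\to L^2$ for the derivative of $u$.

A point $q_*\in Q$ is called *stationary* if $\min q_*>\gamma$ and there is $\mu_*\ge0$ with $\mu_*(R-\|q_*\|_1)=0$ and

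$$J^*r+\lambda q_*=0,\qquad\text{where } J=J(q_*),\quad r=u(q_*)-z,\quad \lambda=\alpha^2+\mu_*. \tag{1.2}$$

Near such a point the bound $q\ge\gamma$ is dropped, as in [7]. The iterate $q_{\ell+1}$ and its multiplier $\mu_{\ell+1}$ are obtained from

$$\min_{\|y\|_1\le R}\ \|u(q_\ell)-z+J(q_\ell)(y-q_\ell)\|^2+\alpha^2\|y\|_1^2. \tag{1.3}$$

The discretization is also that of [7]. Coefficients lie in the space $X_M$ of linear splines of width $1/M$. States are computed with linear finite elements of width $1/N$, and $z$ is replaced by $z_N$, where $z_N\to z$. Put $\rho=1/M+1/N+\|z-z_N\|$.

We call the method *mesh independent at $q_*$* if there are $\epsilon,c>0$ with the following property. For $\rho\le\epsilon$ and all $q_0\in Q$, $q_0^{MN}\in Q\cap X_M$ within $\epsilon$ of $q_*$, the continuous and discrete iterations are well defined, $q_\ell\to q_*$, and

$$\|q_\ell-q_\ell^{MN}\|_1+|\mu_\ell-\mu_\ell^{MN}|\le c\,(\rho+\|q_0-q_0^{MN}\|_1)\qquad\forall \ell\ge1. \tag{1.4}$$

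For Newton's method, estimates of this kind go back to [1]; see also [9]. Heinkenschloss [7] proved them for norm constrained least squares problems and used (1.1) as his application. His hypothesis is never satisfied by (1.1), as Proposition 2.1 shows. His experiments nevertheless display mesh independence, often with very little regularization. The example which needs the most is the one whose state is constant on an interval. We show that the critical points of the state do determine how much regularization is needed.

Fix a reference coefficient $q^\dagger\in H^1$ with $q^\dagger\ge\gamma$, and put $u^\dagger=u(q^\dagger)$. We distinguish three cases and attach an exponent $p$ to each.

**Assumptions**

- **(I)** $f$ is Lipschitz, and $u^\dagger$ has exactly one critical point in $[0,1]$. It is interior and $f\ne0$ there. We set $p=4$.
- **(II)** $f$ is Lipschitz, and $u^\dagger$ has finitely many critical points, at least two. They are interior and $f\neq0$ at each. We set $p=3$.
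- **(III)** $u^\dagger$ is constant on an interval. We set $p=2$.

Examples 1 and 3 of [7] satisfy (I), and Example 2 satisfies (III).

For small noise and residual $\delta$, we prove that $\lambda\ge C\delta^p$ gives uniqueness and mesh independence. For symmetric problems with a strictly feasible least norm coefficient, we prove that both properties can fail with $\lambda\ge c\delta^p$. In terms of $\alpha$, the three thresholds are $\delta^2$, $\delta^{3/2}$ and $\delta$.

The closest earlier results are those of Colonius and Kunisch [4], [5], who obtain stability when the regularization weight dominates the squared distance of the data from the attainable set. The same range $\lambda\ge C\delta^2$ follows from the remainder estimate of Hanke, Neubauer and Scherzer [6], and we claim no novelty for it. We know of no earlier result which reaches $p>2$ for (1.1) or identifies the optimal exponent.

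Three further ideas come from the literature. The spectral criterion used below is the classical one for Gauss–Newton methods [3]. Rewriting the second order term of a bilinear problem through the adjoint state is close to the approach of Ito and Jin [8]. The influence of critical points on stability estimates for the coefficient is studied in [2].

Section 2 bounds the local convergence factor. Section 3 relates this factor to mesh independence. Section 4 constructs the examples which prove optimality.

## 2 Local Convergence

Let $F(q)=(u(q)-z,\alpha q)$. Theorems 2.1, 2.4, 3.4 and 3.6 of [7] require constants with $\sigma<\gamma_*+\mu_*$ such that, in particular,

$$\|F'(q_*)h\|^2\ge\gamma_*\|h\|_1^2,\qquad \|(F'(q)^*-F'(q_*)^*)F(q_*)\|_1\le\sigma\|q-q_*\|_1 \tag{2.1}$$

for all $h$ and all feasible $q$ near $q_*$. The first norm is that of $L^2\times H^1$.

**Proposition 2.1** *At every stationary point of (1.1), the inequalities (2.1) imply $\sigma\ge2(\gamma_*+\mu_*)$.*

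**Proof:** Since $u(tq)=u(q)/t$, we have $J(tq)=t^{-2}J(q)$. The point $tq_*$ is feasible for $t$ slightly below $1$, and (1.2) gives

$$(F'(tq_*)^*-F'(q_*)^*)F(q_*)=(t^{-2}-1)J^*r=-(t^{-2}-1)\lambda q_*.$$

Letting $t\uparrow1$ yields $\sigma\ge2\lambda$. The operator $J$ maps $H^1$ boundedly into $H^2$, so it is compact into $L^2$. Hence $\gamma_*\le\alpha^2$. □

The same proof applies to the $H_0^1$ observations also considered in [7].

We therefore need a finer quantity. For a stationary point with $\lambda>0$ define

$$H(h,k)=\langle Jh,Jk\rangle+\lambda\langle h,k\rangle_1,\qquad S(h,k)=\langle r,D^2u(q_*)(h,k)\rangle,$$

and $\|h\|_H^2=H(h,h)$. Let $T=\{h:\langle h,q_*\rangle_1=0\}$ if $\mu_*>0$, and $T=H^1$ otherwise. The local convergence factor is

$$\kappa=\sup_{0\ne h\in T}|S(h,h)|/\|h\|_H^2 .$$

The form $H+S$ is half the Hessian of the Lagrangian. If it is coercive on $H^1$, then $q_*$ is a strict local minimizer, which we call *nondegenerate*.

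In the rest of this section we write $q=q_*$ and $u=u(q)$. The flux $a=qu'$ satisfies $a'=-f$ and $\int a/q=0$. The linearized state equation reads

$$q\,(Jh)'+hu'=A(h),\qquad A(h):=P^{-1}\int\frac{ah}{q^2},\qquad P:=\int\frac1q . \tag{2.2}$$

Define the *adjoint flux* $b$ of $r$ by $b'=-r$ and $\int b/q=0$. Since $b$ has a zero, $\|b\|_1\le C\|r\|$. Integration by parts and (2.2) give

$$\langle r,Jh\rangle=-\int\frac{abh}{q^2}. \tag{2.3}$$

Thus (1.2) is equivalent to

$$\int\frac{abh}{q^2}=\lambda\langle q,h\rangle_1\qquad\forall h\in H^1. \tag{2.4}$$

Consider a second coefficient $\tilde q=q+h$ with $\tilde q\ge\gamma$ and $\|\tilde q\|_1\le R+1$. Put

$$v=u(\tilde q)-u,\qquad D^2=\|v\|^2+\lambda\|h\|_1^2,\qquad \mathcal R=\langle r,v-Jh\rangle .$$

The fluxes of $\tilde q$ and $q$ differ by the constant

$$\Delta=\tilde qv'+hu'. \tag{2.5}$$

If $h$ is replaced by $th$ and $t\downarrow0$, then $\Delta/t\to A(h)$, $D/t\to\|h\|_H$ and $2\mathcal R/t^2\to S(h,h)$. So each statement below has a linearized version, valid for all $h\in H^1$.

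**Lemma 2.2** *We have*

$$\mathcal R=\lambda\langle q,h^2/\tilde q\rangle_1-\Delta\int\frac{bh}{q\tilde q}=\int\Big(\frac{bh}{q}\Big)'v. \tag{2.6}$$

*If $\tilde q\in Q$, then $j(\tilde q)-j(q)\ge D^2+2\mathcal R$.*

**Proof:** By (2.5), $\langle r,v\rangle=\int bv'=\Delta\int b/\tilde q-\int abh/(q\tilde q)$. Subtract (2.3) and use $\int b/q=0$. This gives

$$\mathcal R=\int\frac{abh^2}{q^2\tilde q}-\Delta\int\frac{bh}{q\tilde q}.$$

The first formula now follows from (2.4). The second follows from (2.5) and integration by parts. By (1.2),

$$j(\tilde q)-j(q)=\|v\|^2+2\mathcal R+\alpha^2\|h\|_1^2-2\mu_*\langle q,h\rangle_1 .$$

If $\mu_*>0$, then $\|q+h\|_1\le\|q\|_1$, so $-2\langle q,h\rangle_1\ge\|h\|_1^2$. □

From now on assume

$$\|z-u^\dagger\|\le\delta_0,\qquad \|r\|\le\delta\le\delta_0,\qquad\lambda>0, \tag{2.7}$$

with $\delta_0$ small. Constants depend only on $f$, $q^\dagger$, $\gamma$ and an upper bound for $R$. Since $Jq=-u$, we have $\lambda\|q\|_1^2=\langle r,u\rangle$, and therefore

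$$\lambda\le C\delta. \tag{2.8}$$

The difference $u-u^\dagger$ is bounded in $H^2$ and is at most $2\delta_0$ in $L^2$. Hence it is small in $C^1$. Evaluation at a critical point of $u^\dagger$ shows that the constant $a-q^\dagger u^{\dagger\prime}$ is small.

In cases (I) and (II), the flux $a$ therefore has as many zeros $x_i$ as $u^{\dagger\prime}$. They are uniformly separated from each other and from the boundary, $a$ changes sign at each of them, and

$$c\,d(x)\le|a(x)|\le C\,d(x),\qquad d(x):=\min_i|x-x_i| . \tag{2.9}$$

**Lemma 2.3** *In cases (I) and (II), $|\Delta|\le C\lambda^{-1/4}D$ and $\|h\|_\infty\le C\lambda^{-5/12}D$.*

**Proof:** Put $\tau=\lambda^{1/6}$, which is small by (2.8). Then $\|h\|_1\le\tau^{-3}D$, so $h$ varies by at most $C\tau^{-5/2}D$ on intervals of length $O(\tau)$.

Let $\zeta\ge0$ be smooth, with integral $1$ and support in $(-1,1)$. Put $\zeta_t(x)=\tau^{-1}\zeta((x-t)/\tau)$ for $t\in[\tau,1-\tau]$. Testing (2.5) with $\zeta_t$ gives

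$$\Big|\Delta-\int\zeta_tu'h\Big|=\Big|\int(\zeta_t\tilde q)'v\Big|\le C\tau^{-3/2}D. \tag{2.10}$$

Since $u'$ changes sign at $x_1$, some $t\in[x_1-\tau,x_1+\tau]$ satisfies $\int\zeta_tu'=0$. For this $t$ we may replace $h$ by $h-h(x_1)$ in (2.10). On the support of $\zeta_t$ we have $|u'|\le C\tau$. Hence $|\Delta|\le C\tau^{-3/2}D$.

Given $x$, choose $t$ within $6\tau$ of $x$ and at distance at least $2\tau$ from the $x_i$ and the boundary. On the support of $\zeta_t$, the function $u'$ has one sign and $|u'|\ge c\tau$. By (2.10), $|h|\le C\tau^{-5/2}D$ at some point of this support. The same bound then holds at $x$. □

The next lemma is the source of the gain over $p=2$. By (2.4), the product $ab$ is of size $\lambda$ in the dual of $H^1$. So $b$ can be large in a weak sense only near the zeros of $a$.

**Lemma 2.4** *In cases (I) and (II), every $k\in H^1$ satisfies*

$$\Big|\int bk\Big|\le C(\lambda\delta)^{1/2}\Big((\lambda/\delta)^{1/6}\|k\|_1+\max_i|k(x_i)|\Big).$$

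**Proof:** Let $\varepsilon=c(\lambda/\delta)^{1/3}$. By (2.8) we can fix $c$ so that the intervals $I_i=[x_i-2\varepsilon,x_i+2\varepsilon]$ are disjoint and interior. Put $W=\varepsilon^{1/2}\|k\|_1+\max_i|k(x_i)|$.

Take a cutoff $\chi$ which equals $1$ for $d\le\varepsilon$, vanishes for $d\ge2\varepsilon$, and satisfies $|\chi'|\le C/\varepsilon$. Subtract from $\chi k$ multiples of rescaled bumps supported in $(x_i+\varepsilon,x_i+2\varepsilon)$, so that the result $k_1$ has mean zero on each $I_i$. Then $|k_1|\le CW$. The oscillation of $b$ on $I_i$ is at most $2\delta\varepsilon^{1/2}$, so

$$\Big|\int bk_1\Big|\le C\delta\varepsilon^{3/2}W.$$

The rest $k_2=k-k_1$ vanishes for $d\le\varepsilon$. It satisfies $|k_2|\le CW(d/\varepsilon)^{1/2}$ and $\|k_2'\|\le C\varepsilon^{-1/2}W$. By (2.9),

$$\|k_2/a\|_1\le C\varepsilon^{-1}\|k_2'\|+C\|k_2/d^2\|\le C\varepsilon^{-3/2}W .$$

Now (2.4), with the test function $q^2k_2/a$, gives $|\int bk_2|\le C\lambda\varepsilon^{-3/2}W$. Adding the two bounds proves the lemma. □

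**Theorem 2.5** *There are $\delta_0,C,C_0>0$ such that every stationary point with (2.7) satisfies*

$$|S(h,h)|\le\omega\|h\|_H^2\quad\forall h\in H^1,\qquad j(\tilde q)-j(q_*)\ge(1-\omega)D^2\quad\forall\tilde q\in Q,$$

*where one may take*

$$\omega=\begin{cases}C(\delta^2/\lambda)^{1/2}&\text{for every } q^\dagger,\\[2pt] C\big(\lambda^{1/12}+(\delta^4/\lambda)^{1/12}\big)&\text{in case (I)},\\[2pt] C\big(\lambda^{1/12}+(\delta^4/\lambda)^{1/12}+(\delta^3/\lambda)^{1/6}\big)&\text{in case (II)}.\end{cases}$$

*In particular, if $\lambda\ge C_0\delta^p$, then one may take $\omega=1/2$. In that case $\kappa\le1/2$, and $q_*$ is the unique global solution of (1.1).*

**Proof:** By Lemma 2.2 it suffices to show $2|\mathcal R|\le\omega D^2$. The last expression in (2.6) is at most $C\delta\|h\|_1\|v\|$ in modulus. This is the estimate of [6], and it gives the first value of $\omega$.

In cases (I) and (II) we use the middle expression in (2.6). By Lemma 2.3,

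$$\lambda\|h^2/\tilde q\|_1\le C\lambda\|h\|_\infty\|h\|_1\le C\lambda^{1/12}D^2. \tag{2.11}$$

Put $g=h/\tilde q$ and $k=(g-g(x_1))/q$. Since $\int b/q=0$, the integral multiplying $\Delta$ equals $\int bk$. We have $\|k\|_1\le C\lambda^{-1/2}D$. The quantity $\max_i|k(x_i)|$ vanishes in case (I) and is at most $C\lambda^{-5/12}D$ in case (II). Lemmas 2.3 and 2.4 give

$$\Big|\Delta\int bk\Big|\le C\big(\delta^{1/3}\lambda^{-1/12}+\delta^{1/2}\lambda^{-1/6}\big)D^2,$$

where the second term is absent in case (I). The final assertion follows with (2.8). □

## 3 Mesh Independence

Apart from borderline cases, $\kappa$ decides whether (1.4) holds.

**Theorem 3.1** *Let $q_*$ be stationary with $\lambda>0$.*

*(i) If $\kappa<1$, the method is mesh independent at $q_*$.*

*(ii) If $\kappa>1$, and if $\mu_*>0$ or $\|q_*\|_1<R$, it is not mesh independent at $q_*$.*

**Proof:** (i) Put

$$E(q,y)=J(q)^*\big(u(q)-z+J(q)(y-q)\big)+\alpha^2y .$$

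A step of (1.3) from $q$ to $y$ with multiplier $\mu$ satisfies $E(q,y)+\mu y=0$. By the standard finite element estimates in [7, Section 4], the discrete versions of $u(q)-z$, $J(q)$ and $J(q)^*$ have errors $O(\rho)$ in norm, uniformly on $Q$. So a discrete step satisfies $\|E(q,y)+\mu y\|_1\le C\rho$.

Consider two steps $(q,y,\mu)$ and $(\tilde q,\tilde y,\tilde\mu)$ of either kind. Put $e=q-\tilde q$ and $e^+=y-\tilde y$. Complementarity gives $\langle\mu y-\tilde\mu\tilde y,e^+\rangle_1\ge\frac12(\mu+\tilde\mu)\|e^+\|_1^2$. Hence

$$\langle E(q,y)-E(\tilde q,\tilde y),e^+\rangle_1+\tfrac12(\mu+\tilde\mu)\|e^+\|_1^2\le C\rho\|e^+\|_1. \tag{3.1}$$

If both steps are continuous, $\rho$ may be replaced by $0$.

First let the second step be $(q_*,q_*,\mu_*)$. We have $\langle E(q,y)-E(q,q_*),y-q_*\rangle_1\ge\alpha^2\|y-q_*\|_1^2$. Since $\alpha^2+\mu_*/2>0$, (3.1) yields

$$\|y-q_*\|_1\le C(\|q-q_*\|_1+\rho).$$

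Moreover $\mu=-\langle E(q,y),y\rangle_1/\|y\|_1^2+O(\rho)$. For any two steps starting near $q_*$ this implies

$$|\mu-\tilde\mu|\le C(\|e\|_1+\|e^+\|_1+\rho). \tag{3.2}$$

In particular $\alpha^2+\mu>0$, so the convex subproblems have unique solutions.

At $(q_*,q_*)$ the partial derivatives of $E$ represent the forms $S$ and $H-\mu_*\langle\cdot,\cdot\rangle_1$. Thus (3.1) becomes

$$\|e^+\|_H^2\le-S(e,e^+)+o(1)(\|e\|_H+\|e^+\|_H)\|e^+\|_H+C\rho\|e^+\|_H,$$

where $o(1)\to0$ as $q,\tilde q\to q_*$ and $\rho\to0$. For the first step this gives $\|e^+\|_H\le C(\|e\|_H+\rho)$.

If $\mu_*>0$, all later iterates lie on the sphere. The distances of $e$ and $e^+$ from $T$ are then $o(1)\|e\|_H$ and $o(1)\|e^+\|_H$. If $\mu_*=0$, then $T=H^1$. In both cases, for a fixed $\kappa'\in(\kappa,1)$ and in a small neighborhood of $q_*$,

$$\|e^+\|_H\le\kappa'\|e\|_H+C\rho$$

from the second step on. Comparison with the constant sequence $q_*$ shows inductively that both iterations stay in this neighborhood and that $q_\ell\to q_*$. Comparison of the two iterations, together with (3.2), gives (1.4).

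(ii) By the implicit function theorem, the continuous step is a smooth map $G$ near $q_*$. Its derivative maps into $T$ and satisfies $H(G'(q_*)h,k)=-S(h,k)$ for $k\in T$. On $T$ it is therefore selfadjoint with respect to $H$, with norm $\kappa$.

Suppose that (1.4) holds. Start the discrete iteration at the orthogonal projection of $q_*$ onto $X_M$. Compare it with the continuous iterations starting at $q_*$ and at $q_0$, and let $M,N\to\infty$. We obtain $\|G^\ell(q_0)-q_*\|_1\le c\|q_0-q_*\|_1$ for all $\ell$ and all feasible $q_0$ near $q_*$. Differentiation along feasible curves shows that the powers of $G'(q_*)|_T$ are bounded. This contradicts $\kappa>1$. □

In cases (I) and (II), the conditions on $q_*$ can be replaced by a choice of $\alpha$.

**Corollary 3.2** *Assume (I) or (II), $q^\dagger\in Q$ and $\min q^\dagger>\gamma$. There are $C_1,\alpha_0>0$ such that, if $\delta>0$, $\|z-u^\dagger\|\le\delta$ and*

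$$C_1\delta^{p/2}\le\alpha\le\alpha_0,$$

*then (1.1) has a unique solution and the method is mesh independent there.*

**Proof:** A solution $q_*$ exists by weak compactness of $Q$ and weak continuity of $u$. Comparison with $q^\dagger$ gives $\|r\|\le\delta':=\delta+\alpha R$.

As $\delta'\to0$, every uniform limit point $\bar q$ of such solutions satisfies $u(\bar q)=u^\dagger$. Then $(\bar q-q^\dagger)u^{\dagger\prime}$ is constant and has a zero, so $\bar q=q^\dagger$. For small $\alpha_0$ the lower bound is therefore inactive, and $q_*$ is stationary.

Since $p>2$, we have $\lambda\ge\alpha^2\ge C_0(\delta')^p$ if $C_1$ is large and $\alpha_0$ is small. Theorems 2.5 and 3.1 apply. □

## 4 Examples

We now show that none of the three exponents can be increased. The words even and odd refer to reflection about $1/2$. We assume:

- **(S)** $f$ and $q^\dagger$ are even, $\min q^\dagger>\gamma$, $\|q^\dagger\|_1<R$, and $q^\dagger$ is the element of least norm in the closed convex set $\{q\in Q:u(q)=u^\dagger\}$.

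In cases (I) and (II) this set is a single point. One may take $q^\dagger=1$ with $u^\dagger=\sin\pi x$ or $u^\dagger=\sin3\pi x$, and $\gamma<1<R$. The source and state of Example 2 in [7] satisfy (S) and (III) for $\gamma<1/2$ and large $R$. There the least norm coefficient is a multiple of $\cosh(x-1/2)$ on $[1/3,2/3]$.

Under (S), every even coefficient has the same odd flux $a(x)=-\int_{1/2}^xf$.

**Lemma 4.1** *Assume (S). For $\delta\to0$ there are even $q_\delta\to q^\dagger$ in $H^1$ and odd $\beta=\beta_\delta\in H^1$ with*

$$\langle q_\delta,h\rangle_1=\int a\beta h\quad\forall h\in H^1,\qquad\|u(q_\delta)-u^\dagger\|=o(\delta),\qquad\|\beta\|_1=o(1/\delta).$$

**Proof:** Let $q_\delta$ minimize $\|u(q)-u^\dagger\|^2+\delta^2\|q\|_1^2$ over the even elements of $Q$. Then

$$\|u(q_\delta)-u^\dagger\|^2\le\delta^2(\|q^\dagger\|_1^2-\|q_\delta\|_1^2).$$

By (S), every weak limit point is $q^\dagger$. Since $\|q_\delta\|_1\le\|q^\dagger\|_1$, the convergence is strong. So the residual is $o(\delta)$, and the constraints are eventually inactive.

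The gradient at an even point is even, so it vanishes at $q_\delta$. The adjoint flux $b$ of the residual is odd. By (2.4), we can take $\beta=b/(\delta^2q_\delta^2)$. □

**Theorem 4.2** *Assume (S) and one of (I), (II), (III). There is $c>0$ such that, for all small $\delta$, each of the following situations occurs for some data $z$ and some stationary point $q_*$ with*

$$\|z-u^\dagger\|\le\delta,\qquad\|r\|\le\delta,\qquad\lambda\ge c\,\delta^p .$$

*(i) The method is not mesh independent at $q_*$, and (1.1) has at least two global solutions.*

*(ii) The point $q_*$ is a nondegenerate local minimizer, and $\kappa$ exceeds any prescribed number below $1$.*

*(iii) In case (I): the point $q_*$ is a nondegenerate local minimizer, $\kappa>1$, and the method is not mesh independent at $q_*$.*

*Each example can be realized with $\alpha^2=\lambda$ and an inactive norm constraint. It can also be realized with $\alpha=0$, $\mu_*=\lambda$ and the smaller radius $\|q_*\|_1$ in place of $R$.*

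**Proof:** It suffices to bound noise and residual by $C\delta$, since $\delta$ can then be rescaled. We choose the stationary point first and define the data from it. The construction contains a large number $K$, which is fixed in Step 2. All limits refer to $\delta\to0$ with $K$ fixed.

*Step 1: Construction.* We choose an even $\varphi\in C_c^\infty(0,1)$ and an odd $\psi\in H^1$ with $\varphi-\varphi''=a\psi$.

In case (III), let $\varphi=0$ and $\psi=K\Psi/\delta$. Here $\Psi\ne0$ is a fixed smooth odd function supported in the interior of $\{a=0\}$.

In case (I), let $x_1=1/2$. In case (II), let $x_1>1/2$ be a zero of $a$. For $x\ge1/2$ put

$$\varepsilon=\delta^{(p-1)/3}/K,\qquad\xi=(x-x_1)/\varepsilon,\qquad\varphi=s\,\varepsilon^{1/2}\Phi(\xi),\qquad\psi=(\varphi-\varphi'')/a,$$

and extend by symmetry. The profile $\Phi\in C_c^\infty(1,2)$ is chosen as follows.

In case (II), take any nonzero $\Phi\ge0$. In case (I), take $U\in C_c^\infty(1,2)$ with

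$$\int U=0,\qquad\int\xi U''U^2=-2\int\xi U(U')^2>0. \tag{4.1}$$

A fixed positive bump minus a disjoint and sufficiently narrow bump of the same integral has these properties. Set $\Phi=-\xi U+2\int_0^\xi U$, so that $\Phi''=-\xi U''$.

We fix $s>0$ so small that $\|q^\dagger\|_1+\|\varphi\|_1<R$ for all small $\varepsilon$. Since $f$ is Lipschitz, we have, with $f_1=f(x_1)$ and for $x\ge1/2$,

$$\psi=\frac{s}{f_1}\,\varepsilon^{-5/2}\,\frac{\Phi''(\xi)}{\xi}+O(\varepsilon^{-3/2}). \tag{4.2}$$

The error term is supported in $1\le\xi\le2$. Also $\|\psi\|_1\le C\varepsilon^{-3}$.

In all three cases, for $0<\lambda\le\delta^p$, define

$$q=q_*=q_\delta+\varphi,\qquad b=\lambda q^2(\beta+\psi),\qquad z=u(q)+b'.$$

For small $\delta$ we have $\min q>\gamma$ and $\|q\|_1<R$. Since $b$ is odd, it is the adjoint flux of $r=-b'$. Equation (2.4) holds by Lemma 4.1. So $q$ is stationary in both realizations, and $T$ contains all odd functions. Furthermore

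$$\|r\|\le C_K\lambda\delta^{1-p},\qquad\|u(q)-u^\dagger\|\le C\int|a\varphi|+o(\delta)=o(\delta). \tag{4.3}$$

Thus noise and residual are $O(\delta)$.

The linearized form of (2.6), together with (2.2), gives

$$S(h,h)=S_\beta(h,h)+L(h,h)-2A(h)B(h), \tag{4.4}$$

where

$$S_\beta(h,h)=2\lambda\int(\beta qh)'\,Jh,\qquad L(h,h)=2\lambda\langle\varphi,h^2/q\rangle_1,\qquad B(h)=\lambda\int\psi h .$$

Measured in $\|\cdot\|_H$, the form $S_\beta$ has norm at most $C\lambda^{1/2}\|\beta\|_1=o(\delta^{p/2-1})$. The form $L$ vanishes in case (III) and has norm $O(\lambda^{1/12})$ otherwise, by (2.11). Both norms tend to zero.

*Step 2: Proof of (i).* Let $\lambda=\delta^p$ and $\tau=\lambda^{1/6}$. We construct odd functions $h_A,h_B$ such that

$$\|h_A\|_H+\|h_B\|_H\le C,\quad B(h_A)=0,\quad|A(h_B)|\le\tfrac12A(h_A),\quad A(h_A)|B(h_B)|\ge cK, \tag{4.5}$$

with $c,C$ independent of $K\ge1$.

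*Case (III).* Take $h_A=q\chi/a$, where $\chi\ge0$ is a fixed nonzero smooth even function with support in $\{a\ne0\}$. Then $A(h_A)\ge c$ and $B(h_A)=0$. Take $h_B=\Psi/\delta$. Then $Jh_B=0$, $A(h_B)=0$ and $B(h_B)=K\|\Psi\|^2$. This proves (4.5).

*The function $h_A$ in cases (I) and (II).* Choose an even $\chi$ which equals $1$ for $d\le\tau$ and vanishes for $d\ge3\tau$. We require $|\chi|+\tau|\chi'|\le C$, and that $\chi/q$ has integral zero over each component of $\{d<3\tau\}$. Put

$$h_A=\tau^{-3/2}q(1-\chi)/a .$$

By (2.2), $A(h_A)=\tau^{-3/2}$ and $(Jh_A)'=\tau^{-3/2}\chi/q$. Thus $Jh_A$ is $O(\tau^{-1/2})$ and is supported in $\{d\le3\tau\}$. By (2.9), $\|h_A\|_1\le C\tau^{-3}$. Hence $\|h_A\|_H\le C$. Since $\varepsilon=o(\tau)$, we also have $B(h_A)=0$.

*The function $h_B$ in case (II).* On $[1/2,1]$ let $h_B$ equal $\tau^{-5/2}$ for $|x-x_1|\le\tau$ and vanish for $|x-x_1|\ge3\tau$. We require

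$$|h_B|+\tau|h_B'|\le C\tau^{-5/2},\qquad\int_{1/2}^1ah_B/q^2=0 .$$

The last condition is met by adjusting a bump in $(x_1+\tau,x_1+2\tau)$. Extend $h_B$ as an odd function.

Then $A(h_B)=0$. The function $Jh_B$ is again $O(\tau^{-1/2})$ with support in $\{d\le3\tau\}$, so $\|h_B\|_H\le C$. Since $\int\Phi''/\xi=2\int\Phi/\xi^3>0$, formula (4.2) gives

$$A(h_A)|B(h_B)|\ge c\lambda\tau^{-4}\varepsilon^{-3/2}=cK^{3/2}.$$

*The function $h_B$ in case (I).* Let $k$ be the odd function which equals $\varepsilon^{1/2}U(\xi)$ for $x\ge1/2$. Then $\|k'\|$ is a positive constant and $\|k\|=O(\varepsilon)$. By (2.2),

$$|A(k)|+\|Jk\|\le C\int|ak|\le C\varepsilon^{5/2}. \tag{4.6}$$

Formula (4.2) reads $\psi=-sk''/(f_1\varepsilon)+O(\varepsilon^{-3/2})$. Odd functions satisfy $|h(x)|\le|x-1/2|^{1/2}\|h\|_1$. Therefore

$$B(h)=\frac{\lambda s}{f_1\varepsilon}\big(\langle k',h'\rangle+O(\varepsilon)\|h\|_1\big)\qquad\text{for odd }h. \tag{4.7}$$

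Take $h_B=\lambda^{-1/2}k$. Then $\|h_B\|_H\le C$, $A(h_B)=o(1)$, and $A(h_A)|B(h_B)|\ge c\lambda^{1/4}/\varepsilon=cK$. This completes the proof of (4.5).

For a suitable sign, $h=h_A\pm h_B$ satisfies $(H+S)(h,h)\le C-cK$. We fix $K$ so that this is negative. Then $\kappa>1$, and Theorem 3.1(ii) applies. Moreover $q$ violates the second order necessary condition, so it is not a local minimizer.

On the other hand, $q$ minimizes $j$ among even feasible coefficients. Indeed, $\Delta=0$ for even $\tilde q$. In cases (I) and (II), $\mathcal R=o(1)D^2$ by (2.6) and (2.11). In case (III), (2.5) gives

$$\mathcal R=\lambda\int a\beta h^2/\tilde q=\lambda\int(\beta qh)'v=o(1)D^2 .$$

So the claim follows from Lemma 2.2. Consequently no global solution of (1.1) is even. Since $z$ is even, the reflection of a global solution is a second one.

*Step 3: Proof of (ii).* Keep $q,\beta,\psi$ fixed and vary $\lambda$. Let $\nu_-(\lambda)$ and $\nu_+(\lambda)$ be the infimum and supremum of $S(h,h)/\|h\|_H^2$ over odd $h\neq0$. They depend continuously on $\lambda$, and $\nu_-(\delta^p)<-1$.

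For $\lambda=t\delta^p$, (4.3) gives $\|r\|^p/\lambda\le Ct^{p-1}$. By Theorem 2.5 there is $t_0>0$, independent of $\delta$, with $\nu_-(t_0\delta^p)\ge-1/2$. Let $\lambda_c$ be the first value in $(t_0\delta^p,\delta^p)$ at which $\nu_-=-1$.

Even and odd functions are orthogonal for both $H$ and $S$. On even functions $A=0$, so $S$ has norm $o(1)$ there by (4.4). For $\lambda$ slightly below $\lambda_c$, the form $H+S$ is therefore coercive on $H^1$. At the same time $\kappa\ge|\nu_-(\lambda)|$, which tends to $1$ as $\lambda\uparrow\lambda_c$.

*Step 4: Proof of (iii).* By Step 3 and Theorem 3.1(ii), it suffices to show $\nu_+(\lambda_c)>1$ in case (I). The term $-2AB$ has an almost symmetric spectrum, so the sign of $\nu_++\nu_-$ will be decided by $L$.

Let $\lambda=\lambda_c$, which is comparable to $\varepsilon^4$. We work on the odd functions with the scalar product $H$. There $S_\beta$ has norm $o(\varepsilon)$. Also

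$$|L(h,h)|=2\lambda\Big|\int(\varphi-\varphi'')\frac{h^2}{q}\Big|\le C\lambda\varepsilon^{-1/2}\max_{|x-1/2|\le2\varepsilon}h(x)^2\le C\varepsilon^{1/2}\|h\|_H^2. \tag{4.8}$$

Write $A=n_AH(e_A,\cdot)$ and $B=n_BH(e_B,\cdot)$, with unit vectors $e_A,e_B$ and $n_A,n_B>0$. The function $h_A$ of Step 2 shows that $n_A\ge c/\delta$. We claim that

$$L(e_B,e_B)\ge c\,\varepsilon^{1/2},\qquad L(e_A,e_A)=o(\varepsilon^{1/2}),\qquad\theta:=H(e_A,e_B)=o(\varepsilon^{1/2}). \tag{4.9}$$

By (4.6) and (4.7), $\|k\|_H$ is comparable to $\lambda^{1/2}$, and

$$B(h)=\frac{s}{f_1\varepsilon}\big(H(k,h)+o(\lambda^{1/2})\|h\|_H\big).$$

Hence $n_B$ is comparable to $\lambda^{1/2}/\varepsilon$, and $e_B=\pm k/\|k\|_H+o(1)$. Since $q\to q^\dagger$ uniformly,

$$L(k,k)=\frac{4\lambda s\,\varepsilon^{1/2}}{q^\dagger(1/2)}\Big(\int\xi U''U^2+o(1)\Big).$$

With (4.1) and (4.8), this proves the first claim in (4.9).

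For the other two, put $e=\lambda^{1/2}e_A$, so that $\|e\|_1\le1$. The identity $H(e_A,h)=A(h)/n_A$ holds for all $h\in H^1$, because both sides vanish for even $h$. Let $b_A$ be the adjoint flux of $Je_A$. By (2.2) and (2.3),

$$\lambda^{1/2}\langle e,h\rangle_1=\int awh,\qquad w:=\frac{b_A+1/(Pn_A)}{q^2}.$$

The functions $w$ are bounded in $H^1$, and the left side tends to zero for each $h$. So every uniform limit point of $w$ vanishes, and $\|w\|_\infty=o(1)$. With $y=x-1/2$ we obtain

$$|e''|=|e-\lambda^{-1/2}aw|\le C+o(1)\,|y|/\varepsilon^2 .$$

Let $m=e'(1/2)$. For $|y|\le\varepsilon^{4/5}$ it follows that $|e'-m|\le C\varepsilon^{-2/5}$. Since $\|e'\|\le1$, this forces $|m|\le C\varepsilon^{-2/5}$. For $|y|\le2\varepsilon$ we then have

$$e=my+o(\varepsilon)=O(\varepsilon^{3/5}).$$

The first inequality in (4.8) gives $L(e_A,e_A)=O(\varepsilon^{7/10})$.

By (4.2) and $\int k''y=0$, we have $\int\psi y=O(\varepsilon^{1/2})$ and $\int|\psi|=O(\varepsilon^{-3/2})$. Therefore

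$$|\theta|=\frac{\lambda^{1/2}}{n_B}\Big|\int\psi e\Big|\le C\varepsilon\big(\varepsilon^{1/10}+o(\varepsilon^{-1/2})\big)=o(\varepsilon^{1/2}).$$

This proves (4.9).

Put $n=n_An_B$. The form $-2A(h)B(h)$ has the simple eigenvalues $-n(1+\theta)$ and $n(1-\theta)$, with eigenvectors $e_A+e_B$ and $e_A-e_B$. It vanishes on their orthogonal complement. The perturbation $S_\beta+L$ has norm $O(\varepsilon^{1/2})$, and $\nu_-=-1$. Hence $n\to1$, and both eigenvalues are uniformly isolated. First order perturbation of these two eigenvalues gives

$$\nu_++\nu_-=-2n\theta+L(e_A,e_A)+L(e_B,e_B)+O(\varepsilon).$$

By (4.9), the right side is positive for small $\delta$. Thus $\nu_+(\lambda_c)>1$. □

**Remarks**

(1) Theorems 2.5 and 4.2 determine the threshold for $\lambda$ up to a constant factor for every problem with (S) and one of (I)–(III). For individual nonsymmetric problems we have proved only sufficiency. Failure at a nondegenerate minimizer is proved only in case (I).

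(2) The thresholds concern the worst noise of a given small size. They are consistent with the different behavior of Example 2 in Tables 1 and 3 of [7], but they do not predict individual entries of those tables.
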